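# Certifying the Learned NMPC from Its Test Error: Sharp Limits of Deterministic Memoryless Output Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network approximations of nonlinear model predictive control (NMPC) are commonly trained on uniformly sampled states but verified on closed-loop trajectories. This paper asks by what factor the closed-loop failure probability can exceed the test error. The factor is minimized over deterministic memoryless output layers that move the network output by at most a small amount $\delta$, and it must hold for all networks. The plant is $C^2$ and noise-free, with $n$ states, $m$ inputs and a stabilizable linearization. If it is feedback linearizable on the constraint set, an explicit layer achieves the optimal order $\delta^{-n}$ over infinite time. If it is not feedback linearizable at the origin, the infinite-time factor is at least of order $\delta^{-n-1/2}$. Near the origin, the order $\delta^{-n-s}$ occurs for some plant exactly when $s=0$ or $s\ge1/2$. For generic plants with $m<n$, the factor over $T$ steps is at least $(c\delta^{-m})^T$. Plain rounding matches this bound, up to the constant $c$, if the dynamics are invertible.

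*Key words:* Model predictive control; Neural networks; Verification; Feedback linearization; Quantized control

## 1 Introduction

Replacing the online optimization of NMPC by a deep neural network (DNN) saves computation, but the approximation error must then be certified. Existing certificates follow three main routes: regularity bounds, online safeguards, and statistical verification.

Regularity bounds combine Lipschitz constants of the control law and the network with a sufficiently dense dataset [1]. Such constants are hard to obtain, and NMPC laws can be discontinuous.

Online safeguards simulate each proposed input sequence and keep a fallback [2]. They protect the plant but do not bound how often the network is wrong.

Statistical verification tightens the constraints against an error bound $\bar e$ and tests this bound along sampled trajectories [3,4]. The framework of Yu et al. [4] trains on independent uniform states and retrains until the trajectory test is passed. However, it does not relate the test error on uniform states to the outcome of that test. The termination result of [3] assumes that the learner can achieve the required error bound.

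Related questions arise in imitation learning, where the data follow expert trajectories. Errors can compound exponentially on suitably constructed systems [5]. Remedies include action chunking, exploratory data [6] and action quantization [7], under stability or smoothness assumptions.

This paper asks whether the test error alone can certify the closed loop, once part of the error budget is spent on a deterministic memoryless output layer of radius $\delta$. No regularity is required of the NMPC law or the network. For noise-free $C^2$ plants with stabilizable linearization and for small $\delta$, the contributions are:

(i) a layer that amplifies the test error by only $O(\delta^{-n})$ over infinite time, for plants that are feedback linearizable on the constraint set;

(ii) a lower bound of order $\delta^{-n-1/2}$ for every plant that is not feedback linearizable at the origin, and the exact set of excess exponents that occur near the origin; and

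(iii) an exponential lower bound for generic plants with $m<n$, which rules out any finite factor over infinite time.

The amplification factor is a relative of the concentrability coefficients of [8]. Lattices in Brunovský coordinates are known from symbolic control [9,10], and the construction in (i) lets the state select the lattice coset. The proof of (ii) makes the classical linearizability tests [11,12] quantitative by counting pairs of nearby points, as in incidence geometry [13]. Result (iii) uses a multijet transversality argument [14] and is motivated by the scarcity of unit distances in typical norms [15].

Section 2 defines the amplification factor, and Section 3 bounds it. Two examples appear in Section 4, and Section 5 discusses limitations.

### 1.1 Notations and Basic Definitions

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|x\|_Q^2:=x^\top Qx$. The closed ball with center $y$ and radius $s$ is $\mathcal B(y,s)$. The symbols $|E|$ and $\#E$ stand for Lebesgue outer measure and cardinality. Let $\mathbb T:=\mathbb R/\mathbb Z$, and let $\lfloor\cdot\rceil$ round to the nearest integer. Given sets and maps are Borel measurable.

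The constants $c,C>0$ may change between lines. They may depend on the plant and the admissible set defined below, but not on $\delta$, $T$, the layer or the network. The relation $\asymp$ means equality up to such constants for all small $\delta$.

## 2 Problem Statement

### 2.1 NMPC with Tightened Constraints

The plant is
$$x^+=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
with compact constraint sets $\mathcal X,\mathcal U$ that are neighborhoods of the origin.

**Assumption 1.** The map $f$ is $C^2$, $f(0,0)=0$, and $(A,B):=(f_x(0,0),f_u(0,0))$ is stabilizable.

**Assumption 2.** There are no disturbances, measurement errors or arithmetic errors.

For a prescribed $\bar e>0$, the training labels solve the following problem.

**Problem 1.**
$$\min_{u_0,\dots,u_{N_p-1}}\ \sum_{i=0}^{N_p-1}\big(\|\bar x_i\|_Q^2+\|u_i\|_R^2\big)+\|\bar x_{N_p}\|_P^2$$
$$\text{s.t.}\quad \bar x_0=x,\quad \bar x_{i+1}=f(\bar x_i,u_i),\quad u_i\in\mathcal U',\quad \bar x_i\in\mathcal X_i',\quad \bar x_{N_p}\in\mathcal X_f'.$$

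The positive definite weights and the tightened sets are designed as in [4, Sections 2.1 and 3.1]. Let $\Omega\subseteq\mathcal X$ be the compact feasible region, and fix a measurable optimal solution $(u_i^*(x))_i$ on it.

**Lemma 1 (Robustness [4, Lemma 4, Theorems 4 and 5]).** *If $x\in\Omega$ and $\|u-u_0^*(x)\|\le\bar e$, then $u\in\mathcal U$ and $f(x,u)\in\Omega$. If every entry of the approximate input sequence has error at most $\bar e$ at every time, the closed loop is ultimately bounded.*

Near the origin, the terminal feedback of this design is feasible and costs at most $\|x\|_P^2$. Hence $\Omega$ is a neighborhood of the origin, and $u_0^*(x)\to0$ as $x\to0$.

### 2.2 Deep Neural Network and Output Layer

A network is any map $h=(h_0,\dots,h_{N_p-1})$ from states to input sequences. An *output layer* of radius $\delta\in(0,\bar e/2]$ is a map $r$ with
$$\|r(x,v)-v\|\le\delta\qquad\text{for all }x\in\mathbb R^n,\ v\in\mathbb R^m .$$
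The argument $v$ is called the *command*. The controller applies $u_k=r(x_k,h_0(x_k))$ at all times.

The error set and the *test error* of $h$ are
$$E_h:=\Big\{x\in\Omega\ \Big|\ \max_i\|h_i(x)-u_i^*(x)\|>\bar e/2\Big\},\qquad \varepsilon(h):=\frac{|E_h|}{|\Omega|}.$$
For $x_0$ uniform on $\Omega$ and $T\le\infty$, let $\mu_T$ be the probability that $x_k\notin E_h$ for all $k\le T$. On this event the total error is at most $\bar e$ up to time $T$, as Lemma 1 requires.

### 2.3 The Amplification Factor

Fix a bounded set $\mathcal W\subset\mathbb R^n\times\mathbb R^m$. A step $x^+=f(x,r(x,v))$ is *admissible* if $(x,v)\in\mathcal W$. Let $\mathcal H_T(E)$ be the set of states from which $E$ can be reached in at most $T$ admissible steps. Define
$$\Gamma_T(r):=\inf\big\{\Gamma\ :\ |\mathcal H_T(E)|\le\Gamma|E|\text{ for all }E\big\},\qquad \Gamma_T^*(\delta):=\inf_r\Gamma_T(r),$$
where $\inf\emptyset=\infty$ and $r$ ranges over layers of radius $\delta$. Both quantities increase with $T$ and $\mathcal W$. The admissible set associated with Problem 1 is
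$$\mathcal W_0:=\{(x,v)\mid x\in\Omega,\ \|v-u_0^*(x)\|\le\bar e/2\}\subseteq\mathcal X\times\mathcal U,$$
which is a neighborhood of the origin.

**Lemma 2 (Meaning of the Factor).** *Let $\mathcal W=\mathcal W_0$.*

*1) Every network satisfies $1-\mu_T\le\Gamma_T(r)\varepsilon(h)$ whenever $\Gamma_T(r)<\infty$.*

*2) Suppose $E\subseteq\Omega$ can be reached from every point of $S\subseteq\Omega$ within $T<\infty$ admissible steps, using commands from one finite set. Then for each $\eta>0$ there is a ReLU network with*
$$\varepsilon(h)\le|E|/|\Omega|+\eta,\qquad 1-\mu_T\ge|S|/|\Omega|-\eta .$$

*Proof.* By Lemma 1, all steps before the first visit to $E_h$ are admissible. This gives 1).

For 2), let $\tau(x)$ be the least number of such steps needed to reach $E$. It is measurable because the command set is finite. Define a finite-valued map $\tilde h$ by rounding each $u_i^*$ with error at most $\bar e/2$ and then changing the first entry as follows. Where $1\le\tau\le T$, use the first admissible command that lowers $\tau$. On $E$, use a fixed vector at distance greater than $2\bar e$ from $\mathcal U$. Then $E_{\tilde h}=E$, and the closed loop reaches $E$ from all of $S$.

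Let $\nu$ be the sum of Lebesgue measure on $\Omega$ and, for $k\le T$, the image under $x_0\mapsto x_k$ of Lebesgue measure on $S\cap\{\tau\ge k\}$. By inner regularity, the level sets of $\tilde h$ have compact subsets whose union $\mathcal K$ satisfies $\nu(\Omega\setminus\mathcal K)<\eta|\Omega|$.

These compact sets are disjoint. Interpolation on a fine triangulation therefore gives a continuous piecewise affine $h$, with finitely many pieces, that equals $\tilde h$ on $\mathcal K$. Every such map is a ReLU network [16]. Now $E\cap\mathcal K\subseteq E_h\subseteq E\cup(\Omega\setminus\mathcal K)$. Outside a subset of $S$ of measure at most $\eta|\Omega|$, the trajectories stay in $\mathcal K$ through time $\tau$ and are unchanged. $\square$

Every lower bound below uses finitely many commands and steps. For $\mathcal W=\mathcal W_0$, these bounds therefore hold for ReLU networks, and at the failures the applied input is wrong by more than $\bar e$.

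### 2.4 The General Idea

A network can use its tolerated errors to steer the state into its own error set. A small error set is easy to hit if many distinct states are reachable. A good layer must therefore make different command sequences end at exactly the same state. How far this is possible depends on the geometry of the plant.

## 3 Certifying the Learned NMPC

Section 3.1 constructs the layer. Sections 3.2 and 3.3 prove the lower bounds and their sharpness. Section 3.4 gives the resulting verification scheme.

### 3.1 Design of the Output Layer

**Lemma 3 (Periodic Invariant).** *Let $\mathcal D$ contain both ends of every admissible step, and let $\Pi$ be a coordinate permutation of order $L$. Suppose $I:\mathcal D\to\mathbb T^n$ satisfies $I(x^+)=\Pi I(x)$ for every admissible step, and*
$$|I(E)|\le C_1|E|,\qquad |I^{-1}(F)|\le C_2|F|$$
*for all $E\subseteq\mathcal D$ and $F\subseteq\mathbb T^n$. Then $\Gamma_\infty(r)\le1+LC_1C_2$.*

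*Proof.* If $x_k\in E$ with $k\ge1$, then $\Pi^kI(x_0)\in I(E\cap\mathcal D)$. Thus
$$\mathcal H_\infty(E)\subseteq E\cup\bigcup_{k=0}^{L-1}I^{-1}\big(\Pi^{-k}I(E\cap\mathcal D)\big),$$
and $\Pi$ preserves measure. $\square$

System (1) is *feedback linearizable on* $\mathcal W$ if
$$\phi(f(x,u))=A_c\phi(x)+B_c\psi(x,u)$$
on an open set containing the closure of $\mathcal W$. Here $(A_c,B_c)$ is controllable, and $\phi$ and $(x,u)\mapsto(x,\psi(x,u))$ are $C^2$ diffeomorphisms onto their images. The matrix $B_c$ need not have full column rank. The case $\mathcal W=\{0\}$ is called linearizability *at the origin*.

After a further linear change of coordinates and linear feedback [17], $z=\phi(x)$ and $w=\psi(x,u)$ obey
$$z_{i,j}^+=z_{i,j+1}\quad(j<n_i),\qquad z_{i,n_i}^+=w_i,\qquad i=1,\dots,d,$$
where $d=\operatorname{rank}B_c$. For $(x,v)\in\mathcal W$ and $q>0$, put $w=\psi(x,v)$ and define
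$$\tilde w_i:=z_{i,1}+q\Big\lfloor\frac{w_i-z_{i,1}}q\Big\rceil\quad(i\le d),\qquad r(x,v):=\psi(x,\cdot)^{-1}(\tilde w),\tag{2}$$
with $\tilde w_i:=w_i$ for $i>d$. Outside $\mathcal W$, let $r(x,v):=v$.

**Theorem 1 (Infinite-Time Certificate).** *Suppose system (1) is feedback linearizable on $\mathcal W$. For small $\delta$ and a suitable $q\asymp\delta$, the layer (2) has radius $\delta$ and $\Gamma_\infty(r)\le C\delta^{-n}$. If $\mathcal W\supseteq\mathcal W_0$, every network satisfies*
$$\mu_\infty\ge1-C\delta^{-n}\varepsilon(h).$$

*Proof.* We have $\|\tilde w-w\|\le q\sqrt m/2$. By compactness, for small $q$ the inverse in (2) exists and $\|r(x,v)-v\|\le\ell\|\tilde w-w\|$ with a constant $\ell$. Choose $q=2\delta/(\ell\sqrt m)$. All admissible steps then start and end in a fixed compact subset $\mathcal D$ of the domain of $\phi$.

By (2), $z^+_{i,n_i}\equiv z_{i,1}\pmod q$. Hence each admissible step permutes $I(x):=\phi(x)/q \bmod 1$ cyclically within each chain, whatever the command.

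The set $\phi(\mathcal D)$ lies in a cube whose side is a multiple of $q$ and at most $\operatorname{diam}\phi(\mathcal D)+q$. Lemma 3 therefore applies with
$$C_1=q^{-n}\max_{\mathcal D}|\det\phi_x|,\qquad C_2=\frac{(\operatorname{diam}\phi(\mathcal D)+q)^n}{\min_{\mathcal D}|\det\phi_x|}.$$
The last claim follows from Lemma 2. $\square$

### 3.2 Limits of Output Layers

#### 3.2.1 Counting Reachable States

**Lemma 4 (Random Target).** *Let $S,Z$ be bounded sets of positive measure. Suppose that from every $x\in S$, at least $N$ distinct points of $Z$ can be reached within $T<\infty$ admissible steps, using commands from one finite set. For each $\lambda>0$, there is $E\subseteq Z$ with $|E|\le2\lambda|Z|/N$ that can be reached in this way from a subset of $S$ of measure at least $(1-3e^{-\lambda})|S|$. In particular,*
$$\Gamma_T(r)\ge\frac{N|S|}{7|Z|}.$$

*Proof.* Partition $\mathbb R^n$ into congruent cubes. Select each cube independently with probability $\min\{1,\lambda/N\}$, and let $E$ be the part of $Z$ in the selected cubes. Then $\mathbb E|E|\le\lambda|Z|/N$.

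Each $x$ has finitely many reachable points. If they lie in distinct cubes, they all miss $E$ with probability at most $e^{-\lambda}$. The measure of the other $x\in S$ tends to zero with the cube size. For small cubes, the expected measure of the states that miss $E$ is thus at most $\frac54e^{-\lambda}|S|$.

By Markov's inequality, the two required bounds fail with probabilities at most $1/2$ and $5/12$. Some outcome satisfies both. The last claim follows with $\lambda=2$. $\square$

The next lemma is proved by induction, for which layers with memory must be allowed. A *$\delta$-response* assigns to every finite command word $(v_0,\dots,v_k)$ an input $u_k\in\mathcal B(v_k,\delta)$. From a given $x_0$, a word generates a trajectory through the inputs assigned to its prefixes. The word is admissible if all $(x_j,v_j)$ lie in $\mathcal W$.

**Lemma 5 (Crowding).** *Suppose $(A,B)$ is controllable and system (1) is not feedback linearizable at the origin. For every neighborhood $\mathcal W$ of the origin, there are $\varrho,c,C>0$ and, for each small $\delta$, a point $y$ with the following property. For every $x_0\in\mathcal B(0,\varrho)$ and every $\delta$-response, the admissible words of length at most $n+1$ end in at least $c\delta^{-1/2}$ distinct points of $\mathcal B(y,C\delta)$.*

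*Proof.* The statement is local, and we use induction on $n$ with an arbitrary number of inputs.

*Change of variables.* It suffices to prove the claim after a local $C^2$ transformation $z=\phi(x)$, $w=\psi(x,u)$ that fixes the origin. Indeed, a new command $\hat w_j$ is implemented by $v_j=\psi(x_j,\cdot)^{-1}(\hat w_j)$, where $x_j$ is determined by the preceding word. Then $\|\psi(x_j,u_j)-\hat w_j\|\le C\delta$. This defines a $C\delta$-response on words that stay near the origin, and other words are not used.

*Steering.* By controllability and the implicit function theorem, there are $n$ inputs that steer $x_0$ to $x'$, depend continuously on $(x_0,x')$ near zero, and vanish at zero. Use them as commands. For small $\varrho$ and $\delta$, and $x_0,x'\in\mathcal B(0,\varrho)$, this word is admissible and ends within $C\delta$ of $x'$ under every response.

*Normal form.* Let $d=\operatorname{rank}B\ge1$. Choose linear coordinates $x=(x^1,x^2)$ with $\operatorname{im}B=\mathbb R^d\times\{0\}$. Take the first block of $f$ as a new input $a$, and complete it by $m-d$ coordinates $b$ of $u$. Then
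$$x^{1+}=a,\qquad x^{2+}=g(x,a,b),\qquad g_a(0)=0,\quad g_b(0)=0 .$$
If $d=n$, the system is linear, which is excluded. In particular, there is nothing to prove for $n=1$. Controllability makes $[A\ B]$ surjective, so $g_x$ is surjective near zero. There are three cases.

*Case 1: $g_b$ does not vanish identically on any neighborhood of zero.*

Fix a point with $g_b\ne0$ in a sufficiently small ball around zero. For small $\delta$, the segment from zero to this point contains $\bar\omega=(\bar x,\bar a,\bar b)$ with $\|g_b(\bar\omega)\|=\sqrt\delta$. Choose a unit vector $e$ with $\|g_b(\bar\omega)e\|=\sqrt\delta$, and put $y=(\bar a,g(\bar\omega))$.

Steer to a state $x'$ within $C\delta$ of $\bar x$. Then issue one of the commands
$$(\bar a,\ \bar b+8j\delta e),\qquad j\in\mathbb Z,\quad 0\le j\le c_1\delta^{-1/2},$$
and call the resulting input $(a_j,b_j)$. Since $g_b$ is Lipschitz, for small $c_1$ all $(x',a_j,b_j)$ lie in a ball around $\bar\omega$ on which
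$$\|g_b-g_b(\bar\omega)\|\le\sqrt\delta/4 .$$
The variables $x,a$ deviate by $O(\delta)$. The variable $b$ deviates by $O(\sqrt\delta)$, while $\|g_b\|\le\frac54\sqrt\delta$. Hence all endpoints lie in $\mathcal B(y,C\delta)$.

Let $j\ne l$. If $a_j\ne a_l$, the endpoints differ in the first block. Otherwise, put $t=8(j-l)\delta$, so that $\|b_j-b_l-te\|\le2\delta\le|t|/4$. Integrating $g_b$ along the segment gives
$$\|g(x',a_j,b_j)-g(x',a_j,b_l)\|\ge\sqrt\delta\,|t|\Big(\frac34-\frac14\cdot\frac54\Big)>0 .$$
All endpoints are therefore distinct, which proves the claim.

In the remaining cases $g=g(x,a)$ near zero, and the command for $b$ is zero. Consider the condition
$$\ker g_x(x,a)\subseteq\ker\partial_{a_i}g_x(x,a),\qquad i=1,\dots,d.\tag{3}$$

*Case 2: condition (3) fails at points arbitrarily close to zero.*

Fix such a point $(\bar x,\bar a)$ sufficiently close to zero, together with $i$ and $\xi\in\ker g_x$ such that $(\partial_{a_i}g_x)\xi\ne0$ there. Put $y=(\bar a,g(\bar x,\bar a))$. Since $g_x$ is surjective, there is a $C^2$ curve with
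$$x(0)=\bar x,\qquad \dot x(0)=\xi,\qquad g(x(t),\bar a)=g(\bar x,\bar a).$$
The matrix $\Lambda(t):=g_a(x(t),\bar a)$ is $C^1$ and satisfies $\dot\Lambda(0)e_i\ne0$, where $e_i$ is the $i$th unit vector. On a fixed short interval there are thus constants $c_0,C_0>0$ with
$$\|(\Lambda(t)-\Lambda(t'))e_i\|\ge c_0|t-t'|,\qquad \|\Lambda(t)-\Lambda(t')\|\le C_0|t-t'|.$$
Let $\kappa=(2C_0+1)/c_0$.

For each $t$ in this interval, steer to a state within $C\delta$ of $x(t)$. From there, the commands $\bar a$ and $\bar a+\kappa\delta e_i$ lead to two endpoints $y_t,y_t'\in\mathcal B(y,C\delta)$. By Taylor's formula, uniformly in $t$,
$$y_t'-y_t=\big(\Delta_t,\ \Lambda(t)\Delta_t+O(\delta^2)\big),\qquad \|\Delta_t-\kappa\delta e_i\|\le2\delta .$$
If $t$ and $t'$ give the same ordered pair of endpoints, then $\Delta_t=\Delta_{t'}$ and
$$C\delta^2\ge\|(\Lambda(t)-\Lambda(t'))\Delta_t\|\ge(c_0\kappa-2C_0)\delta|t-t'|=\delta|t-t'|.$$
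Hence $|t-t'|\le C\delta$. There are at least $c/\delta$ distinct pairs, and so at least $\sqrt{c/\delta}$ distinct endpoints.

*Case 3: condition (3) holds on a neighborhood of zero.*

Then $\partial_{a_i}g_x=M_ig_x$ with the continuous matrices $M_i=(\partial_{a_i}g_x)g_x^\top(g_xg_x^\top)^{-1}$. For $\xi\in\ker g_x(x,0)$, the function $t\mapsto g_x(x,ta)\xi$ solves a homogeneous linear differential equation with zero initial value, so it vanishes. Thus $g(\cdot,a)$ is constant on the local fibers of the submersion $g(\cdot,0)$, and
$$g(x,a)=G(g(x,0),a),\qquad G(\zeta,0)=\zeta,$$
for a $C^2$ map $G$. The map $\Phi(\zeta,\alpha):=(\alpha,G(\zeta,\alpha))$ is a local diffeomorphism. In the coordinates $x=\Phi(\zeta,\alpha)$,
$$\zeta^+=\hat f(\zeta,\alpha):=g(\Phi(\zeta,\alpha),0),\qquad \alpha^+=a .$$

Regard $\hat f$ as a plant with $n-d$ states and input $\alpha$. Its linearization is controllable, because that of the full plant is. It is not linearizable at the origin. Otherwise, linearizing maps $\hat\phi,\hat\psi$ would give the state $(\hat\phi(\zeta),\hat\psi(\zeta,\alpha))$ and the input $(\hat\psi(\hat f(\zeta,\alpha),a),b)$, which linearize the full plant.

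Given a word $(\hat\alpha_1,\dots,\hat\alpha_k)$ for $\hat f$, issue the commands $\hat\alpha_1,\dots,\hat\alpha_k,0$ for $a$. The resulting $\alpha_j$ depends only on $\hat\alpha_1,\dots,\hat\alpha_j$ and lies within $\delta$ of $\hat\alpha_j$. This is a $\delta$-response for $\hat f$, started from $\zeta_1=\hat f(\zeta_0,\alpha_0)$.

Apply the induction hypothesis on a neighborhood so small that the full words are admissible, and reduce $\varrho$ accordingly. It gives at least $c\delta^{-1/2}$ distinct values $\zeta_{k+1}\in\mathcal B(\hat y,C\delta)$ with $k\le n-d+1$. Since $\|\alpha_{k+1}\|\le\delta$ and $k+1\le n+1$, the claim holds with $y=(\hat y,0)$. $\square$

#### 3.2.2 The Exponent Gap

**Theorem 2 (Exponent Gap).** *Let $\mathcal W$ be a bounded neighborhood of the origin, for instance $\mathcal W_0$. Let $n_0$ be the codimension of the controllable subspace of $(A,B)$. For small $\delta$:*

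*1) $\Gamma_\infty^*(\delta)\ge c\delta^{-n-n_0}$.*

*2) If $n_0=0$ and system (1) is not feedback linearizable at the origin, then $\Gamma_{n+1}^*(\delta)\ge c\delta^{-n-1/2}$.*

*Hence the order in Theorem 1 is optimal on such sets, and every plant that is not feedback linearizable at the origin has $\Gamma_\infty^*(\delta)\ge c\delta^{-n-1/2}$.*

*Proof.* Round all commands to a grid with error at most $\delta$. Only finitely many grid commands are admissible, and rounding followed by $r$ is a $2\delta$-response.

For 1), command $Kx$, where $A+BK$ is Schur stable. In a suitable norm, $\|x^+\|\le\theta\|x\|+C\delta$ with $\theta<1$ on a fixed small ball $S$. For small $\delta$, this ball is invariant and all steps are admissible. After a number of steps independent of $x_0\in S$, states and inputs remain $O(\delta)$.

Choose a surjective $H\in\mathbb R^{n_0\times n}$ with $HB=0$ and $HA=A_0H$. Stabilizability makes $A_0$ Schur stable. Since $Hx^+=A_0Hx+O(\delta^2)$, finitely many further steps bring all of $S$ into
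$$E=\{x\mid\|x\|\le C\delta,\ \|Hx\|\le C\delta^2\},\qquad |E|\le C\delta^{n+n_0}.$$

For 2), apply Lemma 5 on a smaller neighborhood, so that the rounded commands remain admissible. Then use Lemma 4 with $S=\mathcal B(0,\varrho)$, $Z=\mathcal B(y,C\delta)$ and $N=c\delta^{-1/2}$. $\square$

**Remark 1 (No Layer).** The identity $r(x,v)=v$ is a layer of every radius. By part 1), an unmodified network output has $\Gamma_\infty=\infty$ for every plant, including linear ones.

#### 3.2.3 Attainable Exponents

For real $p>1$, consider
$$x_1^+=u_1,\qquad x_2^+=x_1+|u_2|^p,\qquad x_3^+=u_3.\tag{4}$$
This plant is $C^1$ and has a controllable linearization. It is $C^2$ if $p\ge2$.

**Theorem 3 (Attainable Exponents).**

*1) For system (4), every neighborhood $\mathcal W\subseteq[-1,1]^6$ of the origin and $2\le T\le\infty$,*
$$\Gamma_T^*(\delta)\asymp\delta^{-3-(1-1/p)} .$$

*2) Let $s\in\mathbb R$. There is a plant of some dimension $n$, satisfying Assumption 1, with $\Gamma_\infty^*(\delta)\asymp\delta^{-n-s}$ on all sufficiently small neighborhoods of the origin if and only if $s=0$ or $s\ge1/2$.*

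*Proof.* For the lower bound in 1), start near the origin and command zero. Then command $(0,3j\delta,0)$ with $1\le j\le\delta^{1/p-1}$. The resulting values of $u_2$ are positive and distinct, and $u_2^p\le4^p\delta$. The endpoints are thus distinct and lie in $\mathcal B(0,C\delta)$, so Lemma 4 applies.

For the upper bound, choose $q\in[\delta/4,\delta/2]$ with $1/q$ an integer. If $|v_2|\le q$, set $u_2=0$. Otherwise $2^{-i-1}<|v_2|\le2^{-i}$ for some $i\ge0$ with $2^{-i}>q$. Put $l_i=\lceil(i+1)(p-1)\rceil$. Define $u_2$ by keeping the sign of $v_2$ and rounding $|v_2|^p$ up to a multiple of $q2^{-l_i}$. The mean value theorem gives $|u_2-v_2|\le q$.

For a given $i$, the number $|u_2|^p/q$ has at most $2^{l_i}$ residues modulo one. It also takes at most $2^{l_i-ip}/q+1$ values. The total number $D$ of residues therefore satisfies
$$D\le1+C\sum_{i\ge0}\min\{2^{i(p-1)},\,2^{-i}/q\}\le Cq^{-(1-1/p)} .$$
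List them as $\sigma_0,\dots,\sigma_{D-1}\in\mathbb T$.

The third state records the residue that was used. Write the fractional part of $x_3/q$ as $(j+\theta)/D$, with $j\in\{0,\dots,D-1\}$ and $\theta\in[0,1)$. Set
$$I(x):=(x_1/q,\ x_2/q-\sigma_j,\ \theta)\bmod1 .$$
If $|u_2|^p/q\equiv\sigma_{j'}$, choose $u_1,u_3$ nearest to $v_1,v_3$ such that
$$u_1/q\equiv x_2/q-\sigma_j,\qquad u_3/q\equiv(j'+\theta)/D\pmod1 .$$
This layer has radius at most $\delta$. Substitution in (4) gives $I(x^+)=(I_2(x),I_1(x),I_3(x))$.

Let $\mathcal D$ be a fixed large cube with integer vertices. Each cell of the $q$-grid splits into $D$ slabs. On each slab, $I$ is a piecewise affine bijection onto $\mathbb T^3$ with Jacobian $Dq^{-3}$. Lemma 3 with $L=2$, $C_1=Dq^{-3}$ and $C_2=|\mathcal D|$ completes 1).

In 2), necessity follows from Theorems 1 and 2, and controllable linear plants give $s=0$. For $s\ge1/2$, put $k=\lfloor s\rfloor+1$. Then $s/k\in[1/2,1)$, so $s=k(1-1/p)$ for some $p\ge2$. Take $k$ uncoupled copies of (4).

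Issuing the above commands independently in each copy gives at least $c\delta^{-s}$ distinct endpoints in $\mathcal B(0,C\delta)$ under any layer. The product of the above layers, each of radius $\delta/\sqrt k$, has the product invariant, again with $L=2$. Lemmas 3 and 4 give $\Gamma^*_\infty(\delta)\asymp\delta^{-3k-s}$. $\square$

**Remark 2 (Smoothness).** The choice $p=2$ shows that the gap $1/2$ is attained by a polynomial plant. The values $1<p<2$ fill the gap, so $C^2$ cannot be weakened to $C^1$ in Theorem 2.

### 3.3 Generic Plants

Let $m<n$, and let $f_0$ satisfy Assumption 1. Fix any $\epsilon>0$ and any integer $l\ge2$. With $\omega=(x,u)$ and multi-indices $\beta$, define
$$f(\omega)=f_0(\omega)+\epsilon\sum_{|\beta|\ge l}\xi_\beta\frac{\omega^\beta}{\beta!},\tag{5}$$
where the $\xi_\beta$ are independent and uniform on $[-1,1]^n$. The perturbation is entire and leaves $(A,B)$ unchanged. A property is called *generic* if it holds almost surely for every such family.

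**Lemma 6 (Few Coincidences).** *Almost surely, for every finite $V\subset\mathbb R^n$,*
$$\#\{(x,u)\ne0\mid x\in V,\ f(x,u)\in V\}\le\frac n{n-m}\,\#V .$$

*Proof.* Fix integers $N,M$ with $(n-m)M>nN$, and maps $s,t:\{1,\dots,M\}\to\{1,\dots,N\}$. Consider the open set of tuples $(x_1,\dots,x_N,u_1,\dots,u_M)$ for which the points $\omega_j=(x_{s(j)},u_j)$ are distinct and nonzero. Any violation gives, for some such data, a solution of
$$f(\omega_j)=x_{t(j)},\qquad j=1,\dots,M.\tag{6}$$
Let $\xi$ collect the coefficients with $l\le|\beta|<l+M$, and condition on all others.

For each $j$, take the $l$th power of a linear form that is nonzero at $\omega_j$. For each $j'\ne j$, multiply it by an affine function that vanishes at $\omega_{j'}$ but not at $\omega_j$. The product contains only degrees $l,\dots,l+M-1$. Hence the $nM$ equations (6) have a surjective derivative with respect to $\xi$.

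Their solutions, with $\xi$ included as a variable, therefore form a $C^2$ manifold of dimension
$$\dim\xi+nN+mM-nM<\dim\xi .$$
Its projection onto the $\xi$-space has measure zero. There are only countably many choices of $N,M,s,t$. $\square$

**Theorem 4 (Exponential Amplification).** *For almost every plant (5), the following holds for every tightened design as in Section 2.1, with $\mathcal W=\mathcal W_0$. Put*
$$N_c:=\Big\lfloor\frac{\bar e}{3\sqrt m\,\delta}\Big\rfloor^m,\qquad \gamma:=\Big(1-\frac mn\Big)(N_c-1),$$
*and suppose $\gamma>1$. For every layer of radius $\delta$, every finite $T\ge1$ and every $\lambda>0$, some ReLU network satisfies*
$$\varepsilon(h)\le3\lambda\gamma^{-T},\qquad \mu_T\le4e^{-\lambda}.$$
*Moreover, $\Gamma_T^*(\delta)\ge\gamma^T/7$ and $\Gamma_\infty^*(\delta)=\infty$.*

*Proof.* The ball $\mathcal B(u_0^*(x),\bar e/2)$ contains a cube of side $\bar e/\sqrt m$, and hence at least $N_c$ points of $3\delta\mathbb Z^m$. The layer maps these commands to distinct inputs.

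Let $V_k$ be the set reachable from $x_0\in\Omega$ in at most $k$ admissible steps with commands from this grid. It is finite, and it lies in $\Omega$ by Lemma 1. At least $N_c\#V_k-1$ nonzero pairs $(x,u)$ have both $x$ and $f(x,u)$ in $V_{k+1}$. Lemma 6 gives $\#V_{k+1}\ge\gamma\#V_k$, so $\#V_T\ge\gamma^T$.

Apply Lemma 4 with $S=Z=\Omega$, and then Lemma 2 with a sufficiently small $\eta$. $\square$

For $n=2$ and $m=1$, the condition $\gamma>1$ already holds for $\delta\le\bar e/12$.

**Lemma 7 (Plain Rounding).** *Let $\mathcal W=\mathcal W_0$. Suppose that for all $u\in\mathcal U$, the map $f(\cdot,u)$ is injective on $\mathcal X$ with $|\det f_x|\ge d_0>0$. Then rounding to the grid $(2\delta/\sqrt m)\mathbb Z^m$ gives $\Gamma_T(r)\le(C\delta^{-m})^T$ for finite $T\ge1$.*

*Proof.* The applied inputs lie in $\mathcal U$, so they take $M\le C\delta^{-m}$ values. Under each value, the preimage of $E$ in $\Omega$ has measure at most $|E|/d_0$. Iteration gives $\Gamma_T(r)\le\sum_{k=0}^T(M/d_0)^k$. $\square$

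For generic plants with $m<n$ that are invertible in this sense, and for small $\delta$, the two results give
$$(c\delta^{-m})^T\le\Gamma_T^*(\delta)\le(C\delta^{-m})^T .$$

**Remark 3 (Dual-Mode Control).** The dual-mode law of [4] switches the network off inside the terminal set. Theorem 2 uses trajectories near the origin and does not apply to that law. The failures in Theorem 4 still occur for trajectories that stay outside the terminal set through time $T$. The upper bounds apply until the switch.

### 3.4 A Posteriori Verification without Trajectories

A bound $\Gamma_T(r)\le\bar\Gamma<\infty$ for $\mathcal W_0$, from Theorem 1 or Lemma 7, allows the trajectory test to be replaced by a test on independent states.

**Algorithm 1 (Training and Verification).** Given $\mu_d,\eta\in(0,1)$, for $j=1,2,\dots$:

1. Train a network $h^{(j)}$.
2. Draw $N_j=\lceil\bar\Gamma\ln(2j^2/\eta)/(1-\mu_d)\rceil$ new independent uniform states from $\Omega$.
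3. If none of them lies in $E_{h^{(j)}}$, return $h^{(j)}$.

**Theorem 5 (Soundness and Termination).** *Algorithm 1 returns a network with $\mu_T<\mu_d$ with probability less than $\eta$. If continued training gives $\varepsilon(h^{(j)})\to0$ almost surely, it terminates almost surely.*

*Proof.* By Lemma 2, $\mu_T<\mu_d$ implies $\varepsilon(h^{(j)})>(1-\mu_d)/\bar\Gamma$. Such a network passes round $j$ with probability at most $\eta/(2j^2)$. These numbers sum to less than $\eta$.

Since $N_j=O(\ln j)$, the conditional acceptance probability $(1-\varepsilon(h^{(j)}))^{N_j}$ eventually exceeds $1/j$. The conditional Borel–Cantelli lemma gives termination. $\square$

## 4 Examples

### 4.1 Inverted Pendulum

With sampling time $t_s$, consider
$$x_1^+=x_1+t_sx_2,\qquad x_2^+=x_2+t_s(\sin x_1+u).$$
Put $z=(x_1,x_1+t_sx_2)$ and $\chi(x)=\sin x_1+2x_2/t_s$. Then $z_1^+=z_2$ and $z_2^+=z_1+t_s^2(u+\chi(x))$. For $q=2\delta t_s^2$, the layer (2) becomes
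$$r(x,v)=2\delta\Big\lfloor\frac{v+\chi(x)}{2\delta}\Big\rceil-\chi(x).$$
For $\mathcal W=\mathcal W_0$, apply Lemma 3 with $\mathcal D=\Omega$, $L=2$ and $C_1=t_s/q^2$. Covering $\phi(\Omega)$ by grid cells gives $C_2=|\Omega|+o(1)$ as $\delta\to0$. Hence
$$\Gamma_\infty(r)\le(1+o(1))\frac{|\Omega|}{2t_s^3\delta^2}.$$
For $t_s=0.1$ and $\delta=1.3\times10^{-4}$, half the tolerance used in [4], the leading term is about $3\times10^{10}|\Omega|$. At this accuracy, the certificate requires a very large test set.

### 4.2 The Bilinear Benchmark

The example of [4] is
$$x_1^+=x_1+0.1\big(x_2+u(0.8+0.2x_1)\big),\qquad x_2^+=x_2+0.1\big(x_1+u(0.8-0.8x_2)\big),$$
with $|u|\le2$. The difference $\zeta=x_1-x_2$ obeys $\zeta^+=0.9\zeta+0.02u(x_1+4x_2)$, so $n_0=1$. Theorem 2 gives $\Gamma_\infty^*(\delta)\ge c\delta^{-3}$.

For fixed $u$, the dynamics are affine in $x$, with determinant $(1+0.02u)(1-0.08u)-0.01\ge0.86$. Lemma 7 applies. With plain rounding, any training procedure whose test error tends to zero thus achieves $\mu_T\to1$ for every finite $T$.

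## 5 Conclusions

This paper bounded how far deterministic memoryless output layers can turn the test error of an approximate NMPC into a closed-loop guarantee. Near the origin of a noise-free $C^2$ plant with stabilizable linearization, the optimal infinite-time factor has order $\delta^{-n}$ if the plant is feedback linearizable. Otherwise it is at least of order $\delta^{-n-1/2}$, and every excess exponent from $1/2$ upward occurs. For generic plants with $m<n$ and small $\delta$, the factor grows at least exponentially with time.

The bounds are worst-case over networks, and a particular trained network may behave much better. The infinite-time certificate relies on exact dynamics and arithmetic, and randomized layers are not covered. The plants that attain the gap have an input with no first-order effect. Whether the gap is larger for single-input plants remains open.
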